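# Stability of Simplicial Convolutional Networks to Changes of Topology: A Sharp Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Leus and Isufi proved that simplicial complex convolutional neural networks (SCCNNs) are stable to small relative perturbations of their domain. Their bound holds to first order, grows with the size of the complex, and does not cover a perturbation as simple as filling one hole. We extend it to arbitrary insertions, deletions and reweightings of simplices. Suppose that a fraction $\rho$ of the simplices is edited and that the other log-weights change by $\eta$ in root mean square. For odd activations, diffuse inputs such as Gaussian ones, and integral Lipschitz filters of order $T$, the output changes per simplex by
$$O\big(\eta+\min\{\sqrt{\rho\log (2T)},\ \rho^{1/4}\}\big).$$
The bound has no neglected terms, no eigenvector misalignment and no dependence on the number of simplices. We prove that the rate is optimal for all $\rho$ and $T$. For graphs and triangulated surfaces, $\rho^{1/4}$ improves to $\sqrt{\rho\log(2/\rho)}$, which is again optimal. The fourth root appears as soon as an edge may lie in three triangles.

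## 1 Introduction

Simplicial complexes (SCs) carry data on nodes, edges, triangles and higher-order simplices. The SCCNN of Yang, Leus & Isufi (2025), cited below as YLI, processes such data by filtering in the lower and upper Hodge Laplacians and coupling neighboring orders. An SC is usually inferred from observations, so one wants to know how errors in it affect the output.

Theorem 24 of YLI answers this question when each Laplacian $L$ becomes $\hat L=L+EL+LE$ with $\|E\|$ small. However, an inferred complex may also have missing or spurious simplices, and this model does not describe them in general. Every $x\in\ker L$ satisfies $x^\top\hat Lx=0$, so no $E$ of any size represents a triangle that fills a hole. Within the model, the bound contains the square root of the number of simplices, and its proof discards second-order terms.

We therefore compare two arbitrary weighted SCs. The difficulty is that an integral Lipschitz filter can oscillate in every octave of frequencies near zero, and a single edit can disturb many octaves. We determine how many.

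**Contributions**

- In Section 3 we bound the change of an SCCNN under edits and reweightings of any size (Theorem 6). In the relative model, our analysis removes the misalignment from the bound of YLI for every input. For diffuse inputs it also removes the size factor (Corollary 8).
- In Section 4 we prove matching lower bounds (Theorem 9). The main construction is a bounded-degree complex with $n$ simplices in which deleting one triangle displaces the spectrum in $\Omega(\sqrt n)$ octaves.

Section 5 discusses earlier work and limitations. All proofs are in the appendices.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Weighted complexes and SCCNNs

**Laplacians** Let $\mathcal S$ be an SC of order at most $K$, with incidence matrices $B_k$ and weights $w_s>0$. Let $M_k$ be the diagonal matrix of weights of the $k$-simplices, and set
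$$A_k=M_{k-1}^{-1/2}B_kM_k^{1/2},\qquad L_{k,\mathrm d}=A_k^\top A_k,\qquad L_{k,\mathrm u}=A_{k+1}A_{k+1}^\top .$$
Terms with an index out of range are zero. Unless stated otherwise, the projections between orders are $R_{k,\mathrm d}=A_k^\top$ and $R_{k,\mathrm u}=A_{k+1}$.

**Architecture** An SCCNN of depth $D$ maps an input $x=(x_0^0,\dots,x_K^0)$ through the layers
$$x_k^l=\sigma\big(H^l_{k,\mathrm d}R_{k,\mathrm d}x_{k-1}^{l-1}+H_k^lx_k^{l-1}+H^l_{k,\mathrm u}R_{k,\mathrm u}x_{k+1}^{l-1}\big),\qquad l=1,\dots,D .$$
The activation $\sigma$ acts entrywise. The filters are
$$H_{k,\mathrm d}=h_{\mathrm d}(L_{k,\mathrm d}),\qquad H_{k,\mathrm u}=h_{\mathrm u}(L_{k,\mathrm u}),\qquad H_k=h_{\mathrm G}(L_{k,\mathrm d})+h_{\mathrm C}(L_{k,\mathrm u})-h_{\mathrm G}(0)I .$$
The four *responses* are polynomials that depend on $k$ and $l$, with $h_{\mathrm G}(0)=h_{\mathrm C}(0)$. Since $L_{k,\mathrm d}L_{k,\mathrm u}=0$, every eigenvalue of $H_k$ is a value of $h_{\mathrm G}$ or $h_{\mathrm C}$ on the spectrum.

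**Integral Lipschitz responses** Fix $\Lambda\ge1$. Let $\mathcal H(c,T)$ be the set of polynomials of degree at most $T\ge1$ with $|h(\lambda)|\le1$ and $|\lambda h'(\lambda)|\le c$ on $[0,\Lambda]$. We also use the secant form of this condition (Gama et al., 2020):
$$(\lambda+\mu)\,|h(\lambda)-h(\mu)|\le2\kappa\,|\lambda-\mu| .\tag{1}$$
Every $h\in\mathcal H(c,T)$ satisfies (1) on $[0,\Lambda]$ with $\kappa=1+c$. Indeed, with $u=|\ln(\lambda/\mu)|$, we have $|h(\lambda)-h(\mu)|\le\min\{2,cu\}$ and $(\lambda+\mu)/|\lambda-\mu|=\coth(u/2)\le1+2/u$.

### 2.2 The known stability bound

Hats denote objects on the perturbed domain, and $\bullet$ stands for $\mathrm d$ or $\mathrm u$. Let $r_{k,\bullet}\ge\|R_{k,\bullet}\|$. Let $Z$ be the tridiagonal matrix whose $k$th row has entries $(r_{k,\mathrm d},1,r_{k,\mathrm u})$, and define $\hat Z$ likewise. Given filter errors $\tau_{k,\bullet}$ and projection errors $\iota_{k,\bullet}$, let $\Gamma$ be the tridiagonal matrix with $k$th row
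$$\big(\iota_{k,\mathrm d}+r_{k,\mathrm d}\tau_{k,\mathrm d},\quad \tau_{k,\mathrm d}+\tau_{k,\mathrm u},\quad \iota_{k,\mathrm u}+r_{k,\mathrm u}\tau_{k,\mathrm u}\big).$$
For a $c_\sigma$-Lipschitz activation and $\beta=(\beta_0,\dots,\beta_K)^\top$, put
$$d=c_\sigma^D\sum_{l=1}^D\hat Z^{\,l-1}\,\Gamma\,Z^{D-l}\beta .\tag{2}$$

The *relative model* takes $\hat L=L+EL+LE$ and $\hat R=R+JR$ for each $(k,\bullet)$, with $E$ symmetric, $\|E\|\le\epsilon$ and $\|J\|\le\varepsilon$. Theorem 24 of YLI states that if $\|x_k^0\|\le\beta_k$ for all $k$, then $\|\hat x_k^D-x_k^D\|\le d_k$ with
$$\tau_{k,\bullet}=2c(1+\delta)\sqrt{n_k}\,\epsilon,\qquad \iota_{k,\bullet}=r_{k,\bullet}\,\varepsilon .\tag{3}$$
Here $n_k$ counts the $k$-simplices, and $\delta$ measures the misalignment between the eigenvectors of $E$ and $L$. Their proof works to first order and uses $c$ in the role of $\kappa$. It gives the variant $1+\delta\sqrt{n_k}$ of the factor $(1+\delta)\sqrt{n_k}$.

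## 3 How far can the output move when the topology changes?

Let $(\mathcal S,w)$ and $(\hat{\mathcal S},\hat w)$ be weighted SCs. We index all vectors and matrices by the $n$ simplices of $\mathcal S\cup\hat{\mathcal S}$. A simplex absent from one complex has zero rows and columns in the matrices $A_k$ of that complex, so it does not affect the outputs on the simplices that are present.

**Definition 1** (Topological perturbation). Let $\rho\in[0,1]$ and $\eta\ge0$. We call $\hat{\mathcal S}$ a *$(\rho,\eta)$-perturbation* of $\mathcal S$ if there is a set $\mathcal E\supseteq\mathcal S\triangle\hat{\mathcal S}$ of at most $\rho n$ simplices such that
$$\sum_{s\notin\mathcal E}\ln^2(\hat w_s/w_s)\le\eta^2n .$$

The simplices of $\mathcal E$ may be inserted, deleted or reweighted arbitrarily. They may be chosen with knowledge of the network, and the homology may change.

**Definition 2** (Diffuse input). A random input $x$ is *$\beta$-diffuse* if
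$$\big(\mathbb E f(x)^2\big)^{1/2}\le\sum_ka_k\beta_k$$
for all $a_k\ge0$ and all odd real functions $f$ with $|f(y)-f(z)|\le\sum_ka_k\|y_k-z_k\|$.

A deterministic input is $\beta$-diffuse with $\beta_k=\|x_k^0\|$, which is the setting of YLI. A symmetric law satisfying a Poincaré inequality is much more diffuse. Odd functions then have mean zero, so the bound $\operatorname{Var}f\le b^2\operatorname{Lip}(f)^2$ allows $\beta_k=b$ for every $k$. Standard examples (Bakry et al., 2014) are:

- any centered Gaussian with covariance at most $b^2I$;
- independent entries uniform on $[-\pi b/2,\pi b/2]$;
- the uniform law on the sphere of radius $b\sqrt{n-1}$.

Such an input can have norm of order $b\sqrt n$ while $\beta_k=b$.

**Assumption 3.** All Laplacians of both complexes have spectrum in $[0,\Lambda]$, and all responses lie in $\mathcal H(c,T)$.

**Assumption 4.** The activation is odd and $c_\sigma$-Lipschitz.

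**Assumption 5.** The input is $\beta$-diffuse, with $\beta_k\le b$ for all $k$.

Oddness is also the condition under which YLI obtain orientation equivariance. We measure the output change per simplex by
$$\operatorname{err}_k=\Big(\tfrac1n\,\mathbb E\|\hat x_k^D-x_k^D\|^2\Big)^{1/2}.$$

**Theorem 6.** *Let $\hat{\mathcal S}$ be a $(\rho,\eta)$-perturbation of $\mathcal S$. Put*
$$\nu=c_\sigma(1+2\sqrt\Lambda),\qquad v=1+2\log_2\Lambda+\frac1n\sum_{s\in\mathcal S}|\log_2w_s| .$$
*Under Assumptions 3 to 5, for every $k$,*
$$\operatorname{err}_k\le D\nu^Db\,\Big(4(1+c)\,\eta+30\sqrt{1+c}\;\psi\Big),\qquad \psi=\min\Big\{\sqrt{\rho\log_2(2T)},\ (v\rho)^{1/4}\Big\}.\tag{4}$$
*Suppose further that $\mathcal S$ is unweighted, has order at most two, and has each edge in at most two triangles. Then $(v\rho)^{1/4}$ may be replaced by $\sqrt{\rho\log_2(4\Lambda/\rho)}$.*

*For a centered Gaussian input with covariance at most $b^2I$, the quantity $n^{-1/2}\|\hat x_k^D-x_k^D\|$ exceeds the bound by more than $2\nu^Dbt$ with probability at most $e^{-nt^2/2}$, for every $t>0$.*

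We make three observations.

First, the filter order costs at most $\sqrt{\log(2T)}$, although one edit can reach exponentially many simplices within $T$ hops. By comparison, the Birman–Solomyak inequality $\|h(\hat L)-h(L)\|_F\le\operatorname{Lip}(h)\|\hat L-L\|_F$, combined with Markov's inequality for polynomials, gives $T^2\sqrt\rho$.

Second, the rate $\rho^{1/4}$ is uniform over all filter orders and needs no spectral gap. It comes from the integrality of the incidence matrices. For an unweighted complex, $v$ depends only on $\Lambda$.

Third, the hypothesis for the faster rate concerns only $\mathcal S$. The perturbed complex need not be a surface.

The theorem combines estimates for single filters with the following form of (2).

**Proposition 7.** *Consider two families of Laplacians and projections on which all filters have norm at most one. Under Assumptions 4 and 5, we have $(\mathbb E\|\hat x_k^D-x_k^D\|^2)^{1/2}\le d_k$ with*
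$$\tau_{k,\bullet}=\max_h\|h(\hat L_{k,\bullet})-h(L_{k,\bullet})\|_F,\qquad \iota_{k,\bullet}=\|\hat R_{k,\bullet}-R_{k,\bullet}\|_F ,$$
*where $h$ ranges over the responses applied to $L_{k,\bullet}$. For a deterministic input with $\|x_k^0\|\le\beta_k$, oddness can be weakened to $\sigma(0)=0$, and operator norms can replace the Frobenius norms.*

This allows a direct comparison with (3).

**Corollary 8.** *In the relative model, let the responses be bounded by one and satisfy (1) on an interval $[0,\Lambda]$ containing the unperturbed spectra. Up to second-order terms in $(\epsilon,\varepsilon)$, the following hold with $\iota_{k,\bullet}=r_{k,\bullet}\varepsilon$.*

1. *If $\sigma(0)=0$ and $\|x_k^0\|\le\beta_k$ for all $k$, then $\|\hat x_k^D-x_k^D\|\le d_k$ with $\tau_{k,\bullet}=2\kappa\|E\|_F\le2\kappa\sqrt{n_k}\,\epsilon$.*
2. *Under Assumptions 4 and 5, $\operatorname{err}_k\le d_k$ with $\tau_{k,\bullet}=2\kappa\epsilon$.*

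For white input on a complex with comparable $n_k$, the bound (3) gives a per-simplex error of order $\sqrt n\,\epsilon+\varepsilon$. Part 2 gives order $\epsilon+\varepsilon$.

## 4 Can the rates be improved?

Each rate in Theorem 6 is attained by a single layer.

**Theorem 9.** *Fix $c>0$ and $\Lambda\ge18$, and take $\sigma=\tanh$ and a standard Gaussian input. There is $\gamma=\gamma(c,\Lambda)>0$ with the following property. For all $T\ge1$ and $\rho,\eta\in(0,1]$, each statement below holds for some arbitrarily large unweighted $\mathcal S$ and some one-layer SCCNN satisfying Assumption 3.*

1. *$\mathcal S$ has order two, node degrees at most nine, and at most three triangles on each edge. Deleting at most $\rho n$ triangles gives*
$$\operatorname{err}_1\ge\gamma\min\{\sqrt{\rho\log_2(2T)},\ \rho^{1/4}\}.$$
2. *$\mathcal S$ is a disjoint union of paths. Deleting at most $\rho n$ edges gives*
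$$\operatorname{err}_0\ge\gamma\min\{\sqrt{\rho\log_2(2T)},\ \sqrt{\rho\log_2(2/\rho)}\}.$$
3. *A $(0,\eta)$-perturbation gives $\operatorname{err}_1\ge\gamma\eta$.*

Part 1 rests on the following construction.

**Proposition 10.** *There is an absolute constant $C$ such that, for every integer $V\ge1$, some unweighted SC of order two has these properties. It has at most $CV^2$ simplices, node degrees at most nine, and at most three triangles on each edge. Moreover, it has a triangle whose deletion has the following effect: $V$ eigenvalues of $L_{1,\mathrm u}$, all at least $2^{-CV}$, each differ by a factor of at least two from every eigenvalue of $\hat L_{1,\mathrm u}$.*

*Remark 11* (The hypotheses on input and activation are needed). Cut the middle edge of a path on $2N$ nodes, so that $\rho=1/n$. Let $\Pi$ average a node signal over each connected component. Approximating $\frac12(1+\lambda/a)^{-c}$ in $C^1$, with $a$ small, gives admissible polynomial filters arbitrarily close to $\frac12\Pi$ on both graphs.

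The input equal to $+1$ and $-1$ on the two halves is filtered to $0$ before the cut and to $\pm\frac12$ after it. So, in a bound uniform in $T$, bounded entries cannot replace diffuseness.

Next take ReLU, an input that is standard Gaussian on the left half and zero elsewhere, and two layers with filters $I$ and $\frac12\Pi$. The outputs on the right half have mean $1/(4\sqrt{2\pi})$ before the cut and vanish after it. So oddness cannot simply be dropped either.

## 5 Related Works, Discussion and Conclusion

**Related works** The relative model and integral Lipschitz filters come from Gama et al. (2020), and the recursion behind (2) is that of YLI. Einizade et al. (2025) treat norm-bounded additive perturbations for continuous simplicial networks. Jebali et al. (2026) treat recurrent models under small perturbations that preserve the simplex sets.

On graphs, edge edits have been studied through operator norms (Kenlay et al., 2021), random link losses (Gao et al., 2021) and small-perturbation expansions (Testa et al., 2023). The closest work is Zhang et al. (2025), who study the expected output change over random inputs and compute it for linear filters. Their multilayer bound retains the operator norm of the filter difference times the total input energy, and that norm need not vanish with $\rho$. We know of no earlier version of the rates in Theorems 6 and 9.

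Several tools are borrowed:

- Identity (5) is the finite form of Birman and Solomyak's double operator integrals; see Nazarov & Peller (2009), who also study rank-one perturbations.
- Lemma 12 follows the method of multiplicative perturbation theory (Li, 1998).
- Inequality (7) is a displacement-rank argument in the spirit of Beckermann & Townsend (2017).
- Counting small eigenvalues through an integer determinant is due to Lück (1994).
- Chains of doubling blocks are known to produce large torsion (Newman, 2019) and exponentially small spectral gaps (Black et al., 2023). Proposition 10 arranges such chains so that one deletion acts on all their scales together.

**Discussion** The gain under edits concerns typical inputs, drawn after the perturbation is fixed. Remark 11 shows that some such restriction is necessary. We have not improved the exponential dependence of (2) on depth, and sharpness is claimed in $\rho$, $\eta$ and $T$ with the other parameters fixed. The fourth-root regime requires $\log T$ of order at least $\rho^{-1/2}$, so the relevant rate for moderate filter orders is $\sqrt{\rho\log(2T)}$.

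**Conclusion** On diffuse inputs, SCCNNs with odd activations are stable to changes of topology, uniformly in the size of the complex and the filter order. The optimal modulus is $\sqrt{\rho\log(2/\rho)}$ for graphs and surfaces, and $\rho^{1/4}$ for general complexes.

## A Proofs for Section 3

Extend $h\in\mathcal H(c,T)$ to $[0,\infty)$ by $g(\lambda)=h(\min\{\lambda,\Lambda\})$. Then $|g|\le1$, and $g$ satisfies (1) on $[0,\infty)$ with $\kappa=1+c$. By Markov's inequality for polynomials, $g$ is also $(2T^2/\Lambda)$-Lipschitz. The extension lets us pass through intermediate matrices whose spectrum exceeds $\Lambda$.

Let $L,\hat L$ be positive semidefinite, with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,\hat u_j)$. The overlaps $o_{ij}=(\hat u_j^\top u_i)^2$ satisfy $\sum_jo_{ij}=1$. Computing entries in the two eigenbases gives
$$\|g(\hat L)-g(L)\|_F^2=\sum_{i,j}o_{ij}\,\big(g(\lambda_i)-g(\mu_j)\big)^2 .\tag{5}$$

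### A.1 Step I: Filters under reweighting

**Lemma 12.** *Let $\hat A=e^{-F/2}Ae^{F'/2}$ with $F,F'$ diagonal. Then*
$$\|g(\hat A\hat A^\top)-g(AA^\top)\|_F\le\kappa(\|F\|_F+\|F'\|_F),$$
*and the same bound holds for $\hat A^\top\hat A$ and $A^\top A$.*

*Proof.* Let $L=AA^\top$, and let $P$ be positive diagonal.

**1. Left factor.** If $\hat L=PLP$, then $\hat L-L=\hat LX+YL$ with $X=I-P^{-1}$ and $Y=P-I$. Hence
$$(\mu_j-\lambda_i)\,\hat u_j^\top u_i=(\lambda_i+\mu_j)\,\hat u_j^\top Yu_i+\mu_j\,\hat u_j^\top(X-Y)u_i .$$
By (1) and (5), $\|g(\hat L)-g(L)\|_F\le2\kappa(\|Y\|_F+\|X-Y\|_F)$, where $X-Y=-P^{-1}(P-I)^2$.

**2. Right factor.** If $\hat L=AP^2A^\top$, then $\hat L-L=(AP)(P-P^{-1})A^\top$. Hence
$$(\mu_j-\lambda_i)\,\hat u_j^\top u_i=\sqrt{\lambda_i\mu_j}\;\hat z_j^\top(P-P^{-1})z_i .$$
Here $z_i=A^\top u_i/\sqrt{\lambda_i}$ and $\hat z_j=PA^\top\hat u_j/\sqrt{\mu_j}$, taken to be zero at zero eigenvalues. The nonzero vectors of each family are orthonormal. Since $2\sqrt{\lambda\mu}\le\lambda+\mu$, we get $\|g(\hat L)-g(L)\|_F\le\kappa\|P-P^{-1}\|_F$.

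**3. Subdivision.** Apply the first estimate $N$ times with $P=e^{-F/(2N)}$, and then the second $N$ times with $P=e^{F'/(2N)}$. As $N\to\infty$, the two sums tend to $\kappa\|F\|_F$ and $\kappa\|F'\|_F$. Transposing $A$ gives the other claim. ∎

### A.2 Step II: Filters under edits

For $I\subset[0,\infty)$, let $\Phi(I)$ be the part of the sum (5) with $\lambda_i\in I$. Clearly
$$\Phi(I)\le4\,\#\{i:\lambda_i\in I\}.\tag{6}$$
The next lemma shows that an octave costs no more than a multiple of the rank of the perturbation, however many eigenvalues it contains.

**Lemma 13.** *Let $\operatorname{rank}(\hat L-L)\le q$ and $Q=22(1+c)q$. Then $\Phi(I)\le Q$ if $I=\{0\}$, if $I=[0,\Lambda/T^2]$, or if $I=[a,2a]$ with $a>0$.*

*Proof.* **1. Separated frequencies.** We claim that for all $z\in\mathbb R$ and $t>0$,
$$\sum_{|\lambda_i-z|\le t}\ \sum_{|\mu_j-z|\ge2t}o_{ij}\le\tfrac43\,q .\tag{7}$$
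Let $X=(u_i^\top\hat u_j)$ be indexed by these $i$ and $j$. Put $\Sigma=\operatorname{diag}(\lambda_i-z)$ and $\hat\Sigma=\operatorname{diag}(\mu_j-z)$. The matrix $X\hat\Sigma-\Sigma X$ has entries $u_i^\top(\hat L-L)\hat u_j$, so $X-\Sigma X\hat\Sigma^{-1}$ has rank at most $q$. Let $\Pi$ be the orthogonal projector onto its column space. Since $\|X\|\le1$,
$$\|X\|_F^2=\|\Pi X\|_F^2+\|(I-\Pi)\Sigma X\hat\Sigma^{-1}\|_F^2\le q+\tfrac14\|X\|_F^2 .$$
This proves (7). Taking $z=0$ and $t$ small gives $\Phi(\{0\})\le16q/3$.

**2. Intervals.** Let $I$ be one of the two intervals, and let $\ell$ be its length. For $\lambda\in I$ and $\mu\ge0$,
$$|g(\lambda)-g(\mu)|\le2\kappa|\lambda-\mu|/\ell .$$
This follows from the Lipschitz bound for $[0,\Lambda/T^2]$, and from (1) for $[a,2a]$.

So $|g(\lambda_i)-g(\mu_j)|\ge y$ forces $|\lambda_i-\mu_j|\ge3t$, where $t=y\ell/(6\kappa)$. Cover $I$ by at most $1+3\kappa/y$ intervals of radius $t$, and apply (7) to each. Integrating over $y$ gives
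$$\Phi(I)\le\int_0^22y\cdot\tfrac43q\Big(1+\frac{3\kappa}y\Big)\,dy=\Big(\tfrac{16}3+16\kappa\Big)q\le Q .\qquad∎$$

It remains to limit the number of well-populated octaves.

**Lemma 14.** *The positive eigenvalues of $A_k^\top A_k$ on $\mathcal S$ satisfy $\sum|\log_2\lambda_i|\le vn$.*

*Proof.* Let $p$ be the rank of $A_k$, which we may assume positive. By the Cauchy–Binet formula, the product of the positive eigenvalues is the sum of the squared $p\times p$ minors of $A_k$. Some $p\times p$ minor of $B_k$ is a nonzero integer. The square of the corresponding minor of $A_k$ is at least $2^{-W}$, where $W=\sum_{s\in\mathcal S}|\log_2w_s|$. Thus $\sum\log_2\lambda_i\ge-W$, and
$$\sum|\log_2\lambda_i|=2\sum\max\{0,\log_2\lambda_i\}-\sum\log_2\lambda_i\le2n\log_2\Lambda+W .\qquad∎$$

**Lemma 15.** *Let $B$ have $N$ columns, entries in $\{0,\pm1\}$, and at most two nonzero entries in each row. For every integer $s\ge1$, the matrix $B^\top B$ has at most $N/s$ eigenvalues in $(0,s^{-2})$.*

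*Proof.* Join two columns when they have nonzero entries in a common row. We may treat each connected component separately. Choose a spanning tree, and change signs so that each tree row computes a difference $x_a-x_{a'}$.

Suppose $N\ge s$. Root the tree. Repeatedly mark a deepest vertex whose remaining subtree has at least $s$ vertices, and discard that subtree. This marks between $1$ and $N/s$ vertices. Each component of the tree minus the marks has fewer than $s$ vertices and is adjacent to a mark. If $x$ vanishes on the marks, Cauchy–Schwarz along paths to the marks gives $\|x\|^2\le s^2\|Bx\|^2$. The Courant–Fischer theorem now gives the claim.

Suppose $N<s$. If $B\mathbf 1=0$ and $x\perp\mathbf 1$, then $|x_a|\le\max_{a'}|x_a-x_{a'}|\le\sqrt N\|Bx\|$. If $B\mathbf 1\ne0$, some row computes $\pm x_{a'}$ or $\pm(x_{a'}+x_{a''})$. Every coordinate of any $x$ is then a combination of this row and the $N-1$ tree rows, with coefficients of modulus at most one. So again $|x_a|\le\sqrt N\|Bx\|$. In both cases every positive eigenvalue is at least $N^{-2}>s^{-2}$. ∎

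### A.3 Step III: From filters to networks

*Proof of Proposition 7.* Write a layer as $x_k^l=\sigma(\sum_jW_{kj}^lx_j^{l-1})$. Then $\|W^l_{kj}\|\le Z_{kj}$ and $\|\hat W^l_{kj}\|\le\hat Z_{kj}$. The formula for $H_k$ and the identity $\hat H\hat R-HR=\hat H(\hat R-R)+(\hat H-H)R$ give $\|\hat W^l_{kj}-W^l_{kj}\|_F\le\Gamma_{kj}$.

For a unit vector $z$, the function $x\mapsto z^\top x_j^l$ is odd. By induction on $l$, it satisfies the Lipschitz condition of Definition 2 with $a_i=[(c_\sigma Z)^l]_{ji}$. Applying that definition to each row of a matrix $Y$ gives
$$\big(\mathbb E\|Yx_j^l\|^2\big)^{1/2}\le\|Y\|_F\,[(c_\sigma Z)^l\beta]_j .\tag{8}$$
Put $e_k^l=(\mathbb E\|\hat x_k^l-x_k^l\|^2)^{1/2}$. Split $\hat W\hat x-Wx=\hat W(\hat x-x)+(\hat W-W)x$. Minkowski's inequality and (8) yield, entrywise,
$$e^l\le c_\sigma\hat Ze^{l-1}+c_\sigma^l\,\Gamma Z^{l-1}\beta,\qquad e^0=0 .$$
Iterating gives (2).

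For a deterministic input, $\sigma(0)=0$ already gives $\|x_j^l\|\le[(c_\sigma Z)^l\beta]_j$. So (8) holds with $\|Y\|$ in place of $\|Y\|_F$. ∎

*Proof of Theorem 6.* Let $\mathcal S'$ have the simplices of $\hat{\mathcal S}$, with weights $\hat w$ on $\mathcal E$ and $w$ elsewhere. Fix a lower or upper Laplacian $L$ of $\mathcal S$, with counterparts $L'$ and $\hat L$.

**1. Edits.** If $\rho=0$, then $L'=L$, so assume $\rho>0$. The matrix $A'_k-A_k$ is supported on the rows and columns indexed by $\mathcal E$, so its rank is at most $\rho n$. Hence $\operatorname{rank}(L'-L)\le2\rho n$, and Lemma 13 applies to $(L,L')$ with $Q=44(1+c)\rho n$. We bound $\Phi=\|g(L')-g(L)\|_F^2$ in three ways.

(a) Cover $[0,\Lambda]$ by $[0,\Lambda/T^2]$ and $\lceil2\log_2T\rceil$ octaves. This gives $\Phi\le2Q\log_2(2T)$.

(b) Let $m=\lceil\sqrt{2vn/Q}\rceil$. By Lemma 14, at most $vn/m$ positive eigenvalues of $L$ lie outside $[2^{-m},2^m]$. Use (6) for these, and Lemma 13 for the kernel and the $2m$ octaves:
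$$\Phi\le Q+2mQ+4vn/m\le3Q+6\sqrt{vnQ}\le172(1+c)\sqrt{v\rho}\;n .$$

(c) Under the additional hypothesis, Lemma 15 applies to $B_1^\top$ and $B_2$. With $s=\lceil1/\rho\rceil\le2/\rho$,
$$\Phi\le Q+4\rho n+Q\big(1+\log_2(\Lambda s^2)\big)\le3Q\log_2(4\Lambda/\rho).$$

Thus $\sqrt\Phi\le14\sqrt{(1+c)n}\;\psi$ for either version of $\psi$.

**2. Reweighting.** Put $f_s=\ln(\hat w_s/w_s)$ outside $\mathcal E$, and $f_s=0$ on $\mathcal E$. Lemma 12 gives $\|g(\hat L)-g(L')\|_F\le\sqrt2(1+c)\eta\sqrt n$. Since $g=h$ on the spectra of $L$ and $\hat L$,
$$\tau_{k,\bullet}\le\tau:=\sqrt n\,\big(\sqrt2(1+c)\eta+14\sqrt{1+c}\,\psi\big).$$

**3. Projections.** Let $r=\sqrt\Lambda$. It bounds the operator norms of $A_k$ and $\hat A_k$, and hence the norms of their rows and columns. The rows and columns indexed by $\mathcal E$ contribute at most $2r\sqrt{\rho n}$ to $\|\hat A_k-A_k\|_F$. Every other entry satisfies $\hat A_{st}=e^{(f_t-f_s)/2}A_{st}$. The inequality $|e^y-1|\le|y|(e^y+1)/2$ then gives
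$$|\hat A_{st}-A_{st}|\le\tfrac14(|A_{st}|+|\hat A_{st}|)(|f_s|+|f_t|).$$
These entries contribute at most $r\eta\sqrt n$. Since $\sqrt\rho\le\psi$, we get $\iota_{k,\bullet}\le r\sqrt n\,(2\psi+\eta)$.

**4. Conclusion.** The row sums of $Z$ and $\hat Z$ are at most $1+2r$. Those of $\Gamma$ are at most
$$(2+2r)\tau+2r\sqrt n\,(2\psi+\eta)\le(1+2r)\sqrt n\,\big(4(1+c)\eta+30\sqrt{1+c}\,\psi\big).$$
Proposition 7 now gives (4).

For a Gaussian input, $\|\hat x_k^D-x_k^D\|$ is a $2\nu^Db$-Lipschitz function of a standard Gaussian vector. The tail bound is the Gaussian concentration inequality. ∎

*Proof of Corollary 8.* In the eigenbasis of $L$, the part of $h(L+EL+LE)-h(L)$ that is linear in $E$ has entries
$$(\lambda_i+\lambda_j)\,\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}\;u_i^\top Eu_j ,$$
where the quotient means $h'(\lambda_i)$ at equal eigenvalues. By (1), its Frobenius norm is at most $2\kappa\|E\|_F\le2\kappa\sqrt{n_k}\,\epsilon$. Also $\|JR\|\le r_{k,\bullet}\varepsilon$ and $\|JR\|_F\le\sqrt{n_k}\,r_{k,\bullet}\varepsilon$.

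The perturbed filters have norm at most $1+O(\epsilon)$, which changes the bound of Proposition 7 only at second order. Its deterministic case gives part 1. Its general case, divided by $\sqrt n$, gives part 2. ∎

## B Proofs for Section 4

### B.1 The complex of Proposition 10

In this subsection, $\asymp$ means equality up to absolute constant factors. These factors do not depend on $V$ or on the integer $p\ge1$, which we fix at the end. Put $\theta=2^{-p}$.

**1. A chain of valleys.** Form a sequence of $N=pV(2V+1)$ steps, grouped into $V$ valleys. Valley $j$ consists of $(2j-1)p$ descending steps followed by $2jp$ ascending steps. Set $(\alpha_i,\alpha_i')=(2,1)$ if step $i$ descends, and $(1,2)$ if it ascends. For $z=(z_0,\dots,z_N)$, define the residuals
$$e_i=\alpha_iz_i-\alpha_i'z_{i-1}.$$
Let $y_0=z_0,y_1,\dots,y_V$ be the values of $z$ at the ends of the valleys. Let $e'$ list all residuals except that of the first ascending step of each valley.

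We can recover $z$ from $(y,e')$. In each valley, use $z_i=(z_{i-1}+e_i)/2$ from the left end and $z_{i-1}=(z_i-e_i)/2$ from the right end. The coefficients decay geometrically, so this inverse map has bounded absolute row and column sums. Hence $z\mapsto(y,e')$ is a linear bijection, and $\|z\|^2\asymp\|y\|^2+\|e'\|^2$.

The same recursions show that the omitted residual of valley $j$ equals $-2[Gy]_j+[Ue']_j$, where
$$[Gy]_j=\theta^{2j-1}y_{j-1}-\theta^{2j}y_j .$$
The rows of $U$ have disjoint supports and $\ell_1$-norm at most $3$. Therefore
$$\|e\|^2\asymp\|Gy\|^2+\|e'\|^2 .\tag{9}$$

**2. Realization as an SC.** Take disjoint unfilled 3-cycles $C_1,\dots,C_N$ and hexagons $O_0,\dots,O_N$. A hexagon $(a_j)_{j\in\mathbb Z_6}$ can be joined to a 3-cycle $(b_j)_{j\in\mathbb Z_3}$ by either of two collars:

- *Degree one:* the triangles $\{a_{2j},a_{2j+1},b_j\}$, $\{a_{2j+1},a_{2j+2},b_j\}$ and $\{a_{2j+2},b_j,b_{j+1}\}$, for $j=0,1,2$.
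- *Degree two:* the triangles $\{a_j,a_{j+1},b_{j+1}\}$ and $\{a_j,b_j,b_{j+1}\}$, for $j=0,\dots,5$.

Each collar is an annulus whose second boundary winds once or twice around the 3-cycle. Join $C_i$ to $O_{i-1}$ with degree $\alpha_i'$, and to $O_i$ with degree $\alpha_i$. Cone off $O_0$ and $O_N$ with two new nodes.

The resulting SC has $O(N)$ simplices and node degrees at most nine. Each edge of a $C_i$ lies in three triangles, and every other edge lies in two.

Let $P_i$ be the set of at most $24$ triangles that meet $O_i$. They are connected through edges outside the 3-cycles and can be oriented coherently. Choose the orientations of $P_0,C_1,P_1,\dots$ in turn, so that the 2-chain with value $z_i$ on $P_i$ has boundary $e_i$ on each edge of $C_i$. Its boundary vanishes on all other edges. The choice of orientations does not affect the spectra.

**3. Reduction to the chain.** Mark one triangle $t_i$ in each $P_i$. For a 2-chain $\xi$, put $z_i=\xi(t_i)$, and let $\zeta$ list the differences $\xi(t)-z_i$ for $t\in P_i\setminus\{t_i\}$.

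Outside the 3-cycles, $B_2\xi$ lists the differences of $\xi$ between adjacent triangles of a piece. The pieces are connected and of bounded size, so this part has norm $\asymp\|\zeta\|$. On the edges of $C_i$, the vector $B_2\xi$ equals $e_i$ plus a term that is linear in $\zeta$ and has total norm $O(\|\zeta\|)$. With (9), we obtain
$$\|\xi\|^2\asymp\|y\|^2+\|e'\|^2+\|\zeta\|^2,\qquad \|B_2\xi\|^2\asymp\|Gy\|^2+\|e'\|^2+\|\zeta\|^2 .\tag{10}$$
Deleting $t_0$ restricts these forms to the subspace $y_0=0$.

**4. The two spectra.** Before the deletion, use the coordinates $y_{j-1}-\theta y_j$ for $1\le j\le V$, together with $y_V$. Since $\theta\le\frac12$, they change $\|y\|$ by a factor of at most two. In these coordinates,
$$\|Gy\|^2=\sum_j\theta^{4j-2}(y_{j-1}-\theta y_j)^2 .$$
After the deletion, put $\bar y_j=\theta^{2j}y_j$. Then $\bar y_0=0$ and $[Gy]_j=\theta\bar y_{j-1}-\bar y_j$, so
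$$\|Gy\|^2\asymp\sum_{j\ge1}\theta^{4j}y_j^2 .$$
By (10) and the Courant–Fischer theorem, the positive eigenvalues of $B_2^\top B_2$ match the following lists up to an absolute factor $C_0$:
$$\text{before: }\ \theta^2,\theta^6,\dots,\theta^{4V-2},1,\dots,1;\qquad\text{after: }\ \theta^4,\theta^8,\dots,\theta^{4V},1,\dots,1 .$$
The matrix $L_{1,\mathrm u}=B_2B_2^\top$ has the same positive eigenvalues. Fix $p$ with $\theta^{-2}\ge2C_0^2$. The $V$ eigenvalues matching $\theta^{4j-2}$ then have the required properties. ∎

### B.2 From displaced frequencies to a filter

From here on, implied constants may depend on $c$ and $\Lambda$. For $0<a\le1$, let $\Omega_a$ be the sum of $o_{ij}$ over the pairs with
$$\max\{\lambda_i,\mu_j\}\ge a\qquad\text{and}\qquad\max\{\lambda_i,\mu_j\}\ge2\min\{\lambda_i,\mu_j\}.$$

**Lemma 16.** *Let $L$ and $\hat L$ have spectra in $[0,\Lambda]$. There is $C_1=C_1(c,\Lambda)$ such that, if $T\ge C_1a^{-4}$, some $h\in\mathcal H(c,T)$ satisfies $\|h(\hat L)-h(L)\|_F^2\gtrsim\Omega_a$.*

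*Proof.* Let $f(\lambda)=\frac12\cos(\omega\ln(\lambda+a)+\phi)$, with $\omega$ and $\phi$ independent and uniform on $[0,c]$ and $[0,2\pi]$. Then
$$|f|\le\tfrac12,\qquad|\lambda f'|\le\tfrac c2,\qquad|f''|\le\frac{c+c^2}{2a^2}.$$
For a pair counted in $\Omega_a$, the number $u=\big|\ln\frac{\lambda_i+a}{\mu_j+a}\big|$ is at least $\ln\frac43$. Hence, for some $\gamma_0=\gamma_0(c)>0$,
$$\mathbb E\big(f(\lambda_i)-f(\mu_j)\big)^2=\tfrac14\Big(1-\frac{\sin cu}{cu}\Big)\ge4\gamma_0^2 .$$

Let $h'$ be the Bernstein polynomial of $f'$ of degree $T-1$ on $[0,\Lambda]$, and let $h(0)=f(0)$. For an $M$-Lipschitz function, this approximation has error at most $M\Lambda/(2\sqrt{T-1})$. So both $|h-f|$ and $\Lambda|h'-f'|$ are at most $(c+c^2)\Lambda^2/(4a^2\sqrt{T-1})$. For large $C_1$, this is at most $\frac12\min\{1,c,\gamma_0\}$.

Then $h\in\mathcal H(c,T)$, and $\mathbb E(h(\lambda_i)-h(\mu_j))^2\ge\gamma_0^2$ for every counted pair. By (5), some realization of $h$ has the required property. ∎

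### B.3 Proof of Theorem 9

**1. Reduction to a filter.** Take $H_k=h(L_{k,\mathrm u})$, which corresponds to $h_{\mathrm C}=h$ and $h_{\mathrm G}\equiv h(0)$. Set all other filters to zero.

At each simplex, the two preactivations $X,\hat X$ are centered and jointly Gaussian, with variances at most one. The event $\max\{|X|,|\hat X|\}>3$ has probability below $0.006$. By Cauchy–Schwarz and the Gaussian fourth moment, it carries less than half of $\mathbb E(X-\hat X)^2$. Outside this event, $|\tanh X-\tanh\hat X|\ge\operatorname{sech}^2(3)\,|X-\hat X|$. Summing over the simplices gives
$$\operatorname{err}_k^2\gtrsim\tfrac1n\|h(\hat L_{k,\mathrm u})-h(L_{k,\mathrm u})\|_F^2 .\tag{11}$$
All complexes below have $\|B_1\|^2\le18$ and $\|B_2\|^2\le9$, by their degree bounds. So their spectra lie in $[0,\Lambda]$.

**2. Elementary examples.** Let $h(\lambda)=\min\{1,c\}\lambda/\Lambda$, and take $M\ge1/\rho$ disjoint filled triangles. Multiplying all triangle weights by $e^{-\eta}$ gives $\operatorname{err}_1\gtrsim\eta$ by (11). This proves part 3.

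Deleting $\lfloor\rho M\rfloor$ of the triangles gives $\operatorname{err}_1^2\gtrsim\rho$. Disjoint edges give $\operatorname{err}_0^2\gtrsim\rho$ in the same way.

**3. Part 1.** Let $V=\lfloor\gamma_1\min\{\log_2(2T),\rho^{-1/2}\}\rfloor$, where $\gamma_1=\gamma_1(c,\Lambda)>0$ is small. If $V=0$, the elementary example suffices.

Otherwise, the complex of Proposition 10 has at most $1/\rho$ simplices, and $a=2^{-CV}$ satisfies $T\ge C_1a^{-4}$. Since $\sum_jo_{ij}=1$, we have $\Omega_a\ge V$. Add isolated nodes until there are $\lceil1/\rho\rceil$ simplices. Take any number of disjoint copies, and delete $t_0$ in each. Lemma 16 and (11) give
$$\operatorname{err}_1^2\gtrsim\rho V\gtrsim\min\{\rho\log_2(2T),\sqrt\rho\}.$$

**4. Part 2.** Cut the middle edge of a path on $2N$ nodes. Then $\hat L=L-zz^\top$, where $z$ is the incidence vector of that edge. For $1\le i<2N$, the eigenpairs of $L$ are
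$$\lambda_i=4\sin^2\frac{\pi i}{4N},\qquad u_i(t)=\frac1{\sqrt N}\cos\frac{\pi i(t-\frac12)}{2N} .$$
For odd $i$, they satisfy $(z^\top u_i)^2=\lambda_i/N$.

The cosine eigenvectors $\hat u_j$ of the left half have eigenvalues $\mu_j=4\sin^2(\pi j/(2N))$. They satisfy $(z^\top\hat u_j)^2\ge1/N$ for $0\le j\le N/2$. For odd $i$ and $0\le j\le i/4$, we have $\mu_j\le\lambda_i/2$ and
$$o_{ij}=\frac{(z^\top u_i)^2(z^\top\hat u_j)^2}{(\lambda_i-\mu_j)^2}\ge\frac1{N^2\lambda_i}\ge\frac4{\pi^2i^2}.$$
There are at least $i/4$ such $j$, and $\lambda_i\ge N^{-2}$. With $a=N^{-2}$, it follows that
$$\Omega_a\ge\pi^{-2}\sum_{i<2N,\ i\text{ odd}}\frac1i\gtrsim\log(2N).$$

Choose $N=\lfloor\gamma_1\min\{T^{1/8},1/\rho\}\rfloor$ with $\gamma_1$ small. If $N=0$, the elementary example suffices. Otherwise, $T\ge C_1a^{-4}$ and the path has at most $1/\rho$ simplices. Padding and copying as in part 1 gives
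$$\operatorname{err}_0^2\gtrsim\rho\log(2N)\gtrsim\rho\min\{\log_2(2T),\log_2(2/\rho)\}.\qquad∎$$
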